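\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\epsilon}
\newcommand{\bi}{\leftrightarrow}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{The Confounding Structures on Which Half-Trek Identification with Decomposition Is Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when the general half-trek criterion, applied to arbitrary sets of edges with a common head and combined with recursive c-component decomposition, is complete for the generic identification of acyclic linear structural equation models. We fix the bidirected edges of a c-component and let the directed edges be arbitrary. We first show that the method is complete if the pairs of uncorrelated errors in the component form a forest, a cycle, the disjoint union of an odd cycle and a forest, or an odd cycle with one pendant node. We then show that this list is exact. For every other connected bidirected graph, we construct an identifiable model that the method misses, even if it may pool the instrumental equations of auxiliary variables from all sub-models. Finally, we show that the original half-trek criterion with decomposition is complete for exactly the first three families, and that the general criterion is complete for individual coefficients exactly on c-components of at most two nodes.
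\end{abstract}

\section{Introduction}

A researcher who specifies a linear structural equation model (SEM) states which variables may cause which, and which error terms may be correlated. Graphical criteria can then certify, before any data are collected, that the coefficients are recoverable from the covariance matrix. When a criterion gives no certificate, however, the researcher usually cannot tell whether the model or the criterion is at fault. That doubt disappears on a class of models for which the criterion is \emph{complete}.

The half-trek criterion of \citet{fdd12} becomes stronger when the model is first split into c-components \citep{tian05}. \citet{chen15} generalized the criterion to subsets of the edges entering a node, and applied it after recursively splitting c-components and removing descendant sets. \citet{dw16} developed a related use of ancestral sets. Later methods include auxiliary variables \citep{cpb16}, edgewise and determinantal criteria \citep{weihs18}, and instrumental and auxiliary cutsets \citep{kumor19,kumor20}. \citet{chen15} remarks that his method is incomplete, but does not say where completeness ends.

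Exact answers are available in several other directions. \citet{dfs11} characterized identifiability at all parameter values. \citet{fdd12} classified the graphs with at most five nodes by computer algebra, and general algebraic procedures are given by \citet{dorfler24} and \citet{hms26}. When the \emph{directed} edges form a tree, there are efficient algorithms \citep{zander22,gupta24} and a complete graphical criterion \citep{tree27}. We know of no classification in terms of the \emph{bidirected} edges, although it is these edges that define the pieces of the decomposition.

In this paper, we give that classification for acyclic models and generic identifiability. Within a c-component, join two nodes when their errors are assumed to be uncorrelated. We show that Chen's method, with all subsets of incoming edges tried, identifies every identifiable model on the component exactly when this graph belongs to one of four families (Theorem \ref{thm:main}). On those families, one decomposition suffices and identifiability can be decided in polynomial time. Outside them, no method can be complete if it only solves the instrumental equations of auxiliary variables in the sub-models. This limit also applies to the edgewise criterion and to instrumental cutsets. We make no claim about determinantal criteria or auxiliary cutsets, which use other equations.

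Some of our ideas have precedents. The forest case is essentially a consequence of the necessary and the sufficient conditions of \citet{fdd12}. Odd cycles of missing edges govern the identification, up to sign, of single-factor models \citep{stanghellini97,vicard00}. For directed trees, \citet{zander22} obtain quadratic equations from cycles of missing edges, and \citet{tree27} turns missing edges into linear equations and finds bipartite components to be exceptional. Our completeness proof has to handle such cycles for arbitrary directed edges, and our counterexamples have to fit arbitrary prescribed bidirected edges.

\section{Preliminaries}

Let $G=(V,D,B)$ be a graph with acyclic directed edges $D$ and bidirected edges $B$. Its linear SEM is
\[
X_v=\sum_{p\in Pa(v)}\lambda_{pv}X_p+\e_v,\qquad v\in V.
\]
The errors are centered and Gaussian, with positive definite covariance matrix $\Omega=(\omega_{vw})$, and $\omega_{vw}=0$ unless $v=w$ or $v\bi w$. Nodes joined by a bidirected edge are \emph{siblings}. We write $\Lambda=(\lambda_{pv})$, $\Sigma$ for the covariance matrix of $X$, and $\ip{f}{g}$ for the covariance of two linear forms in $X$. The set $Anc(S)$ consists of $S$ and its ancestors. A \emph{c-component} is a connected component of the bidirected edges.

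A property holds \emph{generically} if it holds outside a proper algebraic subset of the parameters. A coefficient is \emph{identifiable} if it is generically determined by $\Sigma$. A model is identifiable if all its coefficients are. Statements about ranks, dimensions and nonzero quantities always refer to generic parameters.

Any other choice of coefficients replaces each $\e_v$ by $\e_v+u_v$, where $u_v\in\spn\{X_p:p\in Pa(v)\}$. It gives the same $\Sigma$, for some permissible $\Omega$, if and only if
\begin{equation}\label{eq:fiber}
\ip{\e_v+u_v}{\e_w+u_w}=0\qquad\text{for all distinct non-siblings }v,w.
\end{equation}
Suppose that the linearized system $\ip{u_v}{\e_w}+\ip{\e_v}{u_w}=0$ generically has a nonzero solution. Then the Jacobian of $(\Lambda,\Omega)\mapsto\Sigma$ generically has a nonzero kernel. By the constant rank theorem, infinitely many parameters then give the same $\Sigma$ \citep[see][]{fdd12}.

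A \emph{half-trek} from $v$ is a directed path, possibly trivial, that starts at $v$, or a bidirected edge at $v$ followed by such a path. Let $htr(v)$ be the set of endpoints of half-treks from $v$. This set contains $v$, is closed under descendants, and satisfies $\ip{\e_v}{X_q}=0$ for $q\notin htr(v)$. A system of half-treks has \emph{no sided intersection} if their starting nodes are distinct and their directed paths are disjoint.

\section{Half-Trek Methods and Completeness}

\subsection{Preliminary Definitions}

\begin{mydef}
A set $S$ is \emph{reachable} if it is obtained from $V$ by repeatedly passing to a c-component of the current induced subgraph, or deleting a set that is closed under descendants in that subgraph. The \emph{sub-model} $G_S$ has nodes $S\cup Pa(S)$, the directed edges into $S$, and the bidirected edges within $S$. Its nodes outside $S$ are called \emph{sources}.
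\end{mydef}

We use two known facts (\citealp{tian05}; \citealp[Section 8]{fdd12}; \citealp[Section 4]{chen15}).
\begin{enumerate}[(F1)]
\item At every parameter value, a formula that depends only on the directed edges and on the sequence of sets leading to $S$ converts $\Sigma$ into a covariance matrix of $G_S$. The coefficients into $S$ and the block $\Omega_{SS}$ keep their values.
\item If $C$ is a c-component of $G$, a coefficient into $C$ is identifiable in $G$ if and only if it is identifiable in $G_C$.
\end{enumerate}

Each method below maintains a set of \emph{known} edges, which is initially empty. The next two definitions are read inside a sub-model.

\begin{mydef}
A node $y$ is \emph{allowed} for $v$ if it is neither $v$ nor a sibling of $v$, and every edge into $y$ with tail in $htr(v)$ is known. Form an \emph{auxiliary variable} $y^*$ by subtracting from $X_y$ the terms $\lambda_{qy}X_q$ of these edges and of any other known edges. Then $\ip{y^*}{\e_v}=0$, which is the \emph{instrumental equation}
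\begin{equation}\label{eq:iv}
\ip{y^*}{X_v}=\sum_{p\in Pa(v)}\lambda_{pv}\ip{y^*}{X_p}.
\end{equation}
\end{mydef}

\begin{mydef}\label{def:ghtc}
\citep{chen15} Let $E$ be a set of edges into $v$, and call the parents of $v$ that are not tails of $E$ the \emph{other parents}. A set $Y$ of allowed nodes satisfies the \emph{general half-trek criterion} (g-HTC) for $E$ if
\begin{enumerate}[(a)]
\item $|Y|=|E|$, and there is a system of half-treks with no sided intersection from $Y$ to the tails of $E$;
\item no half-trek leads from $Y$ to one of the other parents; and
\item every edge into a node $y\in Y$ that begins a collider-free path from $y$ to one of the other parents is known.
\end{enumerate}
\end{mydef}

In that case the equations \eqref{eq:iv} for $Y$, with all known edges subtracted, determine the coefficients of $E$, and $E$ becomes known \citep{chen15,cpb16}. We compare three methods, each run until no further edge becomes known.
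\begin{itemize}
\item The \emph{basic method} applies the g-HTC in the sub-models $G_C$, where $C$ is a c-component of $G$.
\item The \emph{recursive method} applies the g-HTC in every sub-model. This is Chen's method.\footnote{We let $E$ range over all sets of edges into $v$, as Theorem 1 of \citet{chen15} permits. His pseudocode tries only subsets of connected edge sets. Our completeness results use all sets, while our counterexamples hold for either version. We also subtract only known coefficients from $X_y$, as \citet{cpb16} and \citet{weihs18} do.}
\item The \emph{pooled method} collects the equations \eqref{eq:iv} from all sub-models and all auxiliary variables. It declares known every coefficient that these equations and the known coefficients generically determine.
\end{itemize}
Each method finds everything that the preceding one finds. The edgewise criterion \citep[Theorem 4.1]{weihs18} and instrumental cutsets \citep[Theorem 5.1]{kumor19} solve equations of the form \eqref{eq:iv}, so the pooled method includes them.

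\subsection{The Classification}

\begin{mydef}
Let $B$ be a connected bidirected graph on a set $C$. Its \emph{restriction graph} $H$ is its complement: $v\sim w$ in $H$ if $v,w\in C$ are distinct non-siblings. A method is \emph{complete for $B$} if, in every acyclic graph that has $B$ as a c-component, it finds all coefficients into $C$ whenever they are all identifiable.
\end{mydef}

Throughout, \emph{neighbor} and \emph{cycle} refer to $H$, and \emph{sibling} refers to $B$.

\begin{theorem}\label{thm:main}
Let $B$ be a connected bidirected graph. Each of the basic, recursive and pooled methods is complete for $B$ if and only if the restriction graph is
\begin{enumerate}[(i)]
\item a forest,
\item a cycle,
\item the disjoint union of an odd cycle and a forest, or
\item an odd cycle together with one further node, which has exactly one neighbor on the cycle.
\end{enumerate}
\end{theorem}

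Section \ref{sec:complete} proves completeness of the basic method on these four types. Section \ref{sec:incomplete} proves incompleteness of the pooled method on all others.

\section{Complete C-Components}\label{sec:complete}

\subsection{Counting Equations}

\begin{lemma}\label{lem:rank}
If the matrix $(\ip{\e_y}{X_p})_{y\in Y,\,p\in P}$ has rank $|P|$, then there is a system of half-treks with no sided intersection from a subset of $Y$ onto $P$.
\end{lemma}

\begin{proof}
Shrink $Y$ so that the matrix is square and nonsingular. It equals $\Omega_{Y,V}[(I-\Lambda)^{-1}]_{V,P}$. By the Cauchy--Binet formula, there is a set $R$ for which $\Omega_{Y,R}$ and $[(I-\Lambda)^{-1}]_{R,P}$ are both nonsingular. The first matrix gives a bijection from $Y$ to $R$ that sends each node to itself or to a sibling. By the Lindstr\"om--Gessel--Viennot lemma, the second gives disjoint directed paths from $R$ to $P$. Concatenating the two gives the system.
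\end{proof}

By (F2), we may work in $G_C$. Run the basic method to the end, and call a node \emph{solved} if all edges into it are known. The sources are solved. So is the first node of $C$ in a topological order, since its parents are sources and can serve as $Y$. Let $T$ be the set of unsolved nodes. For $v\in T$, define
\[
U_v=\{u\in\spn\{X_p:p\in Pa(v)\}:\ \ip{u}{\e_a}=0\text{ for every solved non-sibling $a$ of $v$}\}.
\]
Then $U_v\neq0$. Otherwise Lemma \ref{lem:rank} would give a set of solved nodes that satisfies the g-HTC for all edges into $v$.

\begin{lemma}\label{lem:count}
If $G_C$ is identifiable, then every connected component $T'$ of $H[T]$ has at least $\sum_{v\in T'}\dim U_v\geq|T'|$ edges.
\end{lemma}

\begin{proof}
Take $u_v\in U_v$ for $v\in T'$, and $u_v=0$ elsewhere. The linearization of \eqref{eq:fiber} then imposes one homogeneous equation for each edge of $H[T']$ and no others. With fewer equations than unknowns, it has a nonzero solution.
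\end{proof}

This settles types (i) and (ii). In both cases $H[T]$ is a forest, because $T$ omits the first node of $C$. Hence $T$ is empty whenever $G_C$ is identifiable.

\subsection{Odd Cycles}

For types (iii) and (iv), let $Z=v_1\cdots v_k$ be the odd cycle. Indices are taken modulo $k$, and in subscripts we write $i$ for $v_i$. Suppose, for a contradiction, that $G_C$ is identifiable and $T\neq\emptyset$.

By Lemma \ref{lem:count}, $T$ contains $Z$. In type (iii), it contains no node of the forest. In type (iv), the remaining node must be the first node of $C$, and so it is solved. Thus $T=Z$, and each $U_i$ is spanned by a single form $m_i$. Put
\[
a_i=\ip{\e_i}{m_{i+1}},\qquad b_i=\ip{m_i}{\e_{i+1}},\qquad c_i=\ip{m_i}{m_{i+1}}.
\]
With $u_i=t_im_i$, system \eqref{eq:fiber} becomes $a_it_{i+1}+b_it_i+c_it_it_{i+1}=0$ for $i=1,\dots,k$. Since $k$ is odd, its linearization has determinant $\Delta=\prod_i a_i+\prod_i b_i$. Identifiability gives $\Delta\neq0$. The linear system
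\begin{equation}\label{eq:recip}
a_is_i+b_is_{i+1}+c_i=0,\qquad i=1,\dots,k,
\end{equation}
also has determinant $\Delta$. If its solution has no zero coordinate, then $t_i=1/s_i$ is a second real solution of \eqref{eq:fiber}, contrary to identifiability. It therefore suffices to show that no numerator in Cramer's rule for \eqref{eq:recip} vanishes identically.

We first need some control of the $m_i$. For $v\in C$, let
\[
W_v=\spn\{X_p:p\in Pa(v)\}\cap\spn\{\e_c:c\in C\}.
\]
This space of linear forms depends only on $\Lambda$. It consists of the combinations of parents of $v$ that are uncorrelated with all sources, so $U_v\subseteq W_v$ for $v\in T$. Let $\supp W_v$ be the set of $c\in C$ such that $\e_c$ has a nonzero coefficient in some element of $W_v$. All these nodes precede $v$.

\begin{lemma}\label{lem:support}
If $p\in\supp W_v$, then $\supp W_p\subseteq\supp W_v$. Consequently, for $v\in Z$, the earliest node of $\supp W_v$ is not in $Z$.
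\end{lemma}

\begin{proof}
Fix $\Lambda$ in an open set on which all these supports take their generic values. Let $q\in\supp W_p$. Choose $f\in W_v$ with $\e_p$-coefficient $f_p\neq0$, and $g\in W_p$ with $\e_q$-coefficient $g_q\neq0$. Change the coefficients into $p$ so that $\e_p$ becomes $\e_p+sg$. This preserves $\spn\{\e_c:c\in C\}$, and hence preserves $W_v$. In the new basis, the $\e_q$-coefficient of $f$ is $f_q-sf_pg_q$, which is nonzero for arbitrarily small $s$. Hence $q\in\supp W_v$. The last claim follows because $W_p\neq0$ for every $p\in Z$.
\end{proof}

\begin{theorem}\label{thm:complete}
The basic method is complete for types (i)--(iv).
\end{theorem}

\begin{proof}
Only types (iii) and (iv) remain. Fix a generic $\Lambda$, and regard the numerators as functions of $\Omega$. If one vanishes identically, it also vanishes at matrices with the same zero pattern that are not positive definite, wherever it is defined.

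\medskip\noindent\emph{Type (iii).} Let $N=C\setminus Z$. Every node of $N$ is a sibling of every node of $Z$. Hence $U_i=W_i$, and $m_i$ does not depend on $\Omega$. Let $\mu_i\in\mathbb R^N$ list the coefficients in $m_i$ of the errors indexed by $N$. By Lemma \ref{lem:support}, $\mu_i\neq0$. Scale $m_i$ so that the first nonzero entry of $\mu_i$ is $1$. Any two $\mu_i$ are then equal or linearly independent.

By symmetry, we need only consider $s_1$. Multiply equation $i$ of \eqref{eq:recip} by $(-1)^{i-1}b_1\cdots b_{i-1}a_{i+1}\cdots a_k$ and sum. This gives
\[
-\Delta s_1=\sum_{i=1}^k(-1)^{i-1}c_i\,b_1\cdots b_{i-1}\,a_{i+1}\cdots a_k .
\]
Set $\Omega_{ZZ}=0$, and write $K=\Omega_{NN}$ and $\xi_j=\Omega_{N,v_j}$. The entries of the vectors $\xi_j$ are independent variables. The terms on the right that involve $K$ are
\begin{equation}\label{eq:runs}
\sum_{i=1}^k(-1)^{i-1}(\mu_i^TK\mu_{i+1})M_i,\qquad
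M_i=\prod_{j=2}^{i}(\mu_{j-1}^T\xi_j)\prod_{j=i+1}^{k}(\mu_{j+1}^T\xi_j).
\end{equation}

Divide $1,\dots,k$ into \emph{runs} by cutting between $j-1$ and $j$ whenever $\mu_{j-1}\neq\mu_{j+1}$. At a cut, $\mu_{j-1}^T\xi_j$ and $\mu_{j+1}^T\xi_j$ can be taken as two independent variables. So $M_i$ is constant on each run, and different runs give different monomials.

On a run $i,\dots,i'$, the sequence $\mu_i,\dots,\mu_{i'+1}$ alternates between two vectors $\mu$ and $\mu'$, which may be equal. A run of even length starts and ends at $\mu$, and its terms in \eqref{eq:runs} cancel. A run of odd length leads from $\mu$ to $\mu'$ and contributes $\pm(\mu^TK\mu')M_i$.

Suppose that \eqref{eq:runs} vanishes identically. Then $\mu^TK\mu'$ vanishes identically for every odd run. The diagonal entries of $K$ show that $\mu$ and $\mu'$ have disjoint supports. The other entries show that every node in one support is a neighbor of every node in the other. Since $k$ is odd, the number of odd runs is odd. Replacing each $\mu_i$ by the first node of its support therefore gives a closed walk of odd length in $H[N]$. This is impossible in a forest.

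\medskip\noindent\emph{Type (iv).} Let $w\sim v_1$ be the additional node. We have seen that it is the first node of $C$. For $i\neq1$ we have $U_i=W_i$, so Lemma \ref{lem:support} lets us write
\[
m_i=\e_w+r_i,\qquad r_i\in\spn\{\e_v:v\in Z\}.
\]
The same lemma gives an element $g=\e_w+r_1$ of $W_1$. Since $\ip{g}{\e_w}\neq0$ and $U_1=W_1\cap\e_w^\perp$, the space $W_1$ has dimension two. It thus contains a nonzero $g'$ supported on $Z\setminus\{v_1\}$. All these forms depend only on $\Lambda$, and we may take
\[
m_1=g'-\theta g,\qquad \theta=\ip{g'}{\e_w}/\ip{g}{\e_w}\neq0.
\]

We claim that neither $m_2$ nor $m_k$ equals $\e_w$. By symmetry, suppose that $m_2=\e_w$. Then $w$ and all its parents are parents of $v_2$. Let $E$ consist of the edges from $Z$ into $v_2$, and let $Y_0$ consist of the sources that are not parents of $v_2$. The other parents of $v_2$ are $w$ and sources, and no half-trek from $Y_0$ reaches them.

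Moreover, no nonzero combination of the tails of $E$ is uncorrelated with all of $Y_0$. If one were, subtracting multiples of the sources in $Pa(v_2)$ would give an element of $W_2$ that is not a multiple of $\e_w$. By Lemma \ref{lem:rank}, a subset of $Y_0$ satisfies the g-HTC for $E$, so $E$ is known.

Neither $w$ nor any source is in $htr(v_1)$. Hence $v_2$ is allowed for $v_1$. Now $a_1=0$ and $\Delta\neq0$, so $b_1=\ip{m_1}{\e_2}\neq0$. By Lemma \ref{lem:rank}, the solved non-siblings of $v_1$, together with $v_2$, contain a set that satisfies the g-HTC for all edges into $v_1$. This contradicts $v_1\in T$ and proves the claim.

Next, $\alpha=a_1=\ip{\e_1}{r_2}$ is not identically zero. Otherwise $\supp W_2\subseteq\{w,v_k\}$, and then Lemma \ref{lem:support} gives $m_2=\e_w$ or $m_k=\e_w$. Likewise, $\beta=b_k=\ip{r_k}{\e_1}$ is not identically zero. Both are linear forms in $\Omega_{ZZ}$.

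The numerator of $s_j$ vanishes exactly when the homogeneous system $a_is_i+b_is_{i+1}+c_ih=0$ has a nonzero solution with $s_j=0$. Suppose that this holds identically. Multiply $\Omega_{ZZ}$ by $\tau$ and substitute $s_1=\sigma/\tau$. The coefficients of the system become polynomials in $\tau$, so such a solution also exists at $\tau=0$. For $i\neq1$, put $\ell_i=\ip{\e_w}{r_i}$ and $x_i=\omega_{wi}s_i+\ell_ih$. At $\tau=0$ the system is
\[
\alpha\sigma=\theta x_2,\qquad \beta\sigma=\theta x_k,\qquad x_i+x_{i+1}=-\omega_{ww}h\quad(2\le i\le k-1).
\]
Thus $x_i=x_2$ for even $i$, $x_i=x_k$ for odd $i$, and
\[
(\alpha+\beta)\sigma+\theta\omega_{ww}h=0.
\]
If $j=1$, then $\sigma=0$ and hence $h=0$. If $j$ is even, then $s_j=0$ gives $\alpha\sigma=\theta\ell_jh$. The two equations in $(\sigma,h)$ have determinant $\theta(\alpha\omega_{ww}+(\alpha+\beta)\ell_j)$. This is nonzero, because $\alpha$, $\beta$ and $\ell_j$ do not involve $\omega_{ww}$. For odd $j\geq3$, exchange $\alpha$ and $\beta$. In every case $\sigma=h=0$, so all $x_i$ and all $s_i$ vanish, a contradiction.
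\end{proof}

\section{Incomplete C-Components}\label{sec:incomplete}

\subsection{Traps}

We place a small counterexample on some nodes of $C$, and then add the remaining nodes in a way that supplies no information.

\begin{lemma}\label{lem:pad}
Append nodes to a graph one at a time. Give each new node arbitrary siblings among the earlier nodes, and make all other earlier nodes its parents. At generic parameters, every sufficiently small family $(u_v)$ on the original graph has a unique extension satisfying \eqref{eq:fiber} for all pairs that involve a new node. The zero family extends to zero.
\end{lemma}

\begin{proof}
For a new node $x$, the conditions involving earlier nodes form a square linear system for $u_x$, with matrix $(\ip{\e_p+u_p}{X_q})_{p,q\in Pa(x)}$. At $u=0$ this matrix is generically nonsingular, since it is the identity when $\Lambda=0$ and $\Omega=I$. The solution is therefore unique and continuous near $u=0$, where it is zero. Induction on the new nodes completes the proof.
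\end{proof}

\begin{mydef}
Let $Z$ be a cycle of $H$, possibly with chords, and let $F$ be the set of all edges of $H[Z]$. A \emph{trap} is an acyclic graph on a subset of $C$ that contains $Z$, with the bidirected edges induced by $B$. It may have one additional node $z$, with no parents or siblings. We require the following at generic parameters.
\begin{enumerate}[(T1)]
\item The solutions of \eqref{eq:fiber} for the pairs outside $F$ are $u_v=t_vm_v$ on $Z$ and $u_v=0$ elsewhere, where the $m_v$ are fixed nonzero forms and the $t_v$ are arbitrary.
\item The conditions for the pairs in $F$ force all $t_v$ to be zero.
\item For $\{v,v'\}\in F$, the set $Anc(\{v,v'\})\setminus\{z\}$ is connected by the bidirected edges within it.
\item Call $q\to v$ \emph{loose} if $X_q$ has a nonzero coefficient in $m_v$. For $\{v,v'\}\in F$, in either order, some loose edge into $v'$ has its tail in $htr(v)$.
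\end{enumerate}
\end{mydef}

\begin{lemma}\label{lem:trap}
If $B$ admits a trap, there is an identifiable model with bidirected edges $B$, on $C$ or $C\cup\{z\}$, in which the pooled method finds no loose edge.
\end{lemma}

\begin{proof}
Append the remaining nodes of $C$ as in Lemma \ref{lem:pad}, obtaining $G$. By (T1), (T2) and that lemma, $G$ is identifiable. Let $G^+$ be $G$ with a bidirected edge added for each pair in $F$. Fix generic parameters of $G$. By (T1) and Lemma \ref{lem:pad}, every small $t$ gives parameters $(\Lambda(t),\Omega(t))$ of $G^+$ with the same $\Sigma$. The loose coefficients vary with $t$.

Let $\{v,v'\}\in F$ and $A=Anc(\{v,v'\})\setminus\{z\}$. Every reachable set of $G$ that contains $v$ and $v'$ contains $A$. Indeed, deleting a descendant set preserves $A$ if it preserves $v$ and $v'$, and by (T3) no c-component split separates $A$. It follows that the added edges never merge two c-components of a reachable set. Every sequence of reachable sets for $G$ is thus one for $G^+$. By (F1), the covariance matrix computed for $G_S$ is also a covariance matrix of $G^+_S$ with parameters $(\Lambda(t),\Omega(t))$.

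If $v,v'\in S$, the half-treks supplied by (T4) lie in $A$, and hence in $S$. Thus $v'\in htr(v)$ and $v\in htr(v')$ already hold in $G_S$. The sets $htr(\cdot)$ are therefore the same in $G_S$ and $G_S^+$.

We now show by induction that every known coefficient is constant in $t$. Suppose that $y$ is allowed for $v$ in $G_S$. Then $y$ is not a sibling of $v$ in $G_S^+$, since otherwise (T4) would require a loose edge into $y$ to be known. Hence $y$ is also allowed in $G_S^+$, and \eqref{eq:iv} holds for $\Lambda(t)$. The covariances in this equation depend only on $\Sigma$ and on known coefficients, so they are constant in $t$. Any coefficient determined by such equations is constant as well.
\end{proof}

\subsection{Constructions}

In every construction, $Z=v_1\cdots v_k$, and the listed directed edges are the only ones.

\begin{lemma}\label{lem:even}
Let $Z$ be an even cycle, possibly with chords, and let $w\notin Z$. Suppose that $w$ has no neighbor on $Z$, or that its only neighbor on $Z$ is $v_3$ and $v_1\bi v_3$. Then $B$ admits a trap.
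\end{lemma}

\begin{proof}
Use $w\to v_1$, the edges $v_1\to v_j$ for even $j$, and the edges $v_2\to v_j$ for odd $j\geq3$. If $w\sim v_3$, add $w\to v_3$. Then (T1) holds with $m_1=X_w$, $m_j=X_1$ for even $j$, and $m_j=X_2$ for odd $j\geq3$. The one exception is that, if $w\sim v_3$,
\[
m_3=X_2-\frac{\ip{X_2}{X_w}}{\omega_{ww}}X_w.
\]
Every node of $Z$ is a descendant of $w$. Each is a sibling of $w$, except possibly $v_3$, which is then a sibling of its ancestor $v_1$. This gives (T3). It also gives (T4), since in the exceptional case every neighbor of $v_3$ on $Z$ has a loose edge from $v_1$ or $v_2$.

For odd $j$, eliminate $t_j$ from the conditions for $\{v_j,v_{j-1}\}$ and $\{v_j,v_{j+1}\}$. The quadratic terms cancel, leaving
\[
\ip{\e_j}{X_1}\bigl(t_{j-1}\ip{m_j}{\e_{j+1}}-t_{j+1}\ip{m_j}{\e_{j-1}}\bigr)=0.
\]
The first factor is $\omega_{j1}+\lambda_{w1}\omega_{jw}\neq0$. We obtain a cyclic linear system for the variables with even index. Up to sign, its determinant is
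\[
\prod_{j\text{ odd}}\ip{m_j}{\e_{j+1}}-\prod_{j\text{ odd}}\ip{m_j}{\e_{j-1}}.
\]
The variable $\omega_{22}$ occurs only in the factor $\ip{m_3}{\e_2}$, with coefficient $1$. Every other factor of the second product is nonzero, because it involves $\omega_{w,j-1}$. The determinant is therefore nonzero, and the variables with even index vanish. The conditions $t_j\ip{m_j}{\e_{j-1}}=0$ for odd $j$ then give (T2).
\end{proof}

\begin{lemma}\label{lem:two}
If $H$ has two disjoint chordless odd cycles with no edge between them, then $B$ admits a trap.
\end{lemma}

\begin{proof}
Call the cycles $Z$ and $Z'$, with $|Z|\geq|Z'|$. Choose a map $h$ from $Z$ to $Z'$ that sends neighbors to neighbors: go once around $Z'$, and then back and forth along one edge. Use the edges $h(i)\to v_i$, so that $m_i=\e_{h(i)}$. Every node of $Z$ is a sibling of every node of $Z'$, which gives (T1), (T3) and (T4). Since $h(i)\sim h(i+1)$, the conditions on $F$ are linear:
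\[
t_i\,\omega_{h(i),i+1}+t_{i+1}\,\omega_{i,h(i+1)}=0.
\]
Their determinant is $\prod_i\omega_{h(i),i+1}+\prod_i\omega_{i,h(i+1)}\neq0$, which gives (T2).
\end{proof}

The remaining constructions establish (T2) in a common way. Suppose that (T1) holds, that $w\notin Z$ is a node of the trap, and that
\begin{equation}\label{eq:chain}
w\sim v_1,\qquad m_2=\e_w,\qquad \ip{m_j}{\e_{j+1}}\neq0\ \text{ for all }j.
\end{equation}
Both $\e_1$ and $m_1$ are uncorrelated with $\e_w$. The condition for $\{v_1,v_2\}$ therefore reads $t_1\ip{m_1}{\e_2}=0$. Hence $t_1=0$, and the other edges of the cycle successively give $t_k=\dots=t_2=0$. The instrumental methods miss the first step because they wait for the coefficient of $w\to v_2$, although that step does not depend on it.

\begin{lemma}\label{lem:path}
If $B$ contains an induced path on five nodes, then it admits a trap.
\end{lemma}

\begin{proof}
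Write the path as $v_2\bi w\bi v_3\bi o\bi v_1$, and let $Z=v_1v_2v_3$. Use
\[
o\to w,\qquad o\to v_2,\qquad w\to v_1,v_2,v_3,\qquad v_3\to v_1.
\]
The pair $\{o,w\}$ forces $u_w=0$. The pairs $\{w,v_1\}$ and $\{o,v_2\}$ then give (T1), with
\[
m_1=\e_3-\frac{\omega_{3w}}{\omega_{ww}}X_w,\qquad m_2=\e_w,\qquad m_3=X_w.
\]
The three covariances in \eqref{eq:chain} are $-\omega_{3w}\omega_{w2}/\omega_{ww}$, $\omega_{w3}$ and $\lambda_{ow}\omega_{o1}$, so (T2) holds. Each ancestral set in (T3) contains $o$, $w$ and $v_3$, and is therefore connected. Finally, $w\to v_2$, $w\to v_3$ and $v_3\to v_1$ are loose, and $w$ and $v_3$ lie in $htr(v)$ for every $v\in Z$. This gives (T4).
\end{proof}

\begin{lemma}\label{lem:pendant}
Let $Z$ be a chordless cycle, and let $o,w\notin Z$ be distinct. Suppose that $v_1$ is the only neighbor of $w$ on $Z$. Then $B$ admits a trap in each of the following cases.
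\begin{enumerate}[(a)]
\item $H$ has no chordless $4$-cycle, and $o$ has at most one neighbor on $Z$, which is not $v_1$.
\item $k\geq5$, and $v_1$ is also the only neighbor of $o$ on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v_i$ be the neighbor of $o$ on $Z$, if there is one. Reflecting $Z$ if necessary, assume that $i\neq2$. If $i=k$, then $o\bi w$, since otherwise $o,w,v_1,v_k$ would be a chordless $4$-cycle. Use
\[
z\to o\to w,\qquad w\to v_j\ (\text{all }j),\qquad z\to v_j\ (j\neq2),\qquad o\to v_1,v_2,v_i.
\]
The pairs $\{z,o\}$ and $\{z,w\}$ force $u_o=u_w=0$. The other pairs outside $F$ give (T1), with
\[
m_1=\e_o-\frac{\omega_{ow}}{\omega_{ww}}\e_w,\qquad m_2=\e_w,\qquad m_i=\e_w-\frac{\omega_{ow}}{\omega_{oo}}\e_o,
\]
and $m_j=\e_w+\lambda_{ow}\e_o$ for the remaining $j$.

To check \eqref{eq:chain}, note that $\ip{m_1}{\e_2}$ contains $\omega_{o2}$ with coefficient $1$. For $2\leq j<k$, the covariance $\ip{m_j}{\e_{j+1}}$ contains $\omega_{w,j+1}$ with coefficient $1$. Lastly, $\ip{m_k}{\e_1}$ is a nonzero multiple of $\omega_{o1}$. Thus (T2) holds.

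The sets in (T3) have the form $\{o,w,v_j,v_{j+1}\}$, and each node of $Z$ is a sibling of $o$ or of $w$. If $o\bi w$, these sets are connected. Otherwise $v_1$ and $v_i$ are not consecutive, so one of $v_j$ and $v_{j+1}$ is a sibling of both $o$ and $w$. The sets are again connected.

For (T4), the edges $w\to v_j$ with $j\neq1$ are loose, and $w\in htr(v)$ for all $v\in Z$. The edge $o\to v_1$ is loose too. It serves for both $v_2$ and $v_k$ unless $i=k$. In that case $o\bi w$, so $w\to v_1$ is loose and serves instead.

(b) Use
\[
o\to v_1,v_3,\qquad v_3\to w,v_1,v_2,\qquad w\to v_j\ (j\neq3),\qquad z\to v_j\ (j\neq2).
\]
The pair $\{z,w\}$ forces $u_w=0$. Then (T1) holds with
\[
m_1=\e_3-\gamma_o\e_o-\gamma_w\e_w,\quad m_2=\e_w,\quad m_3=\e_o,\quad m_j=\e_w+\lambda_{3w}(\e_3+\lambda_{o3}\e_o)\ \ (j\geq4).
\]
Here $\gamma_o$ and $\gamma_w$ are the coefficients of the regression of $\e_3$ on $\e_o$ and $\e_w$. We have $\gamma_w\neq0$, and neither coefficient involves $\omega_{o2}$ or $\omega_{w2}$. Hence $\ip{m_1}{\e_2}=-\gamma_o\omega_{o2}-\gamma_w\omega_{w2}\neq0$. Also $\ip{m_3}{\e_4}=\omega_{o4}$ and $\ip{m_k}{\e_1}=\lambda_{3w}\omega_{31}$. Every other covariance in \eqref{eq:chain} contains $\omega_{w,j+1}$ with coefficient $1$. This gives (T2).

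Each set in (T3) contains $o$ and $v_3$. The nodes $w$ and $v_1$ are siblings of $v_3$, and all other nodes of $Z$ are siblings of $o$. So (T3) holds. The edges $w\to v_j$ with $j\neq3$ are loose, and $w\in htr(v)$ for all $v\in Z$. The edge $o\to v_3$ is loose, and $o$ is a sibling of $v_2$ and $v_4$. This gives (T4).
\end{proof}

\subsection{Every Other C-Component Admits a Trap}

\begin{theorem}\label{thm:incomplete}
If $B$ is connected and $H$ is not of type (i)--(iv), then $B$ admits a trap.
\end{theorem}

\begin{proof}
The graph $H$ contains a cycle. Suppose first that some connected component of $H$ is an odd cycle. Since $H$ is not of type (ii) or (iii), the rest of $H$ contains a cycle, and we take a shortest one. Lemma \ref{lem:even} applies if it is even, and Lemma \ref{lem:two} if it is odd. We may therefore assume that no component of $H$ is an odd cycle.

\medskip\noindent\emph{Case 1: $H$ has a chordless $4$-cycle.} Equivalently, $B$ has two disjoint edges with no bidirected edge between them. Choose two such edges at minimum distance in $B$. This distance is $2$. If it were larger, we could replace one of them by the first edge of a shortest path to the other.

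Hence some node $w$ has a sibling in each of the two edges. If $w$ has at most one neighbor on the $4$-cycle, Lemma \ref{lem:even} applies. Otherwise the five nodes induce a path in $B$, and Lemma \ref{lem:path} applies.

\medskip\noindent\emph{Case 2: $H$ has a triangle but no chordless $4$-cycle.} The \emph{degree} of a node outside a triangle will mean its number of neighbors on that triangle.

Suppose first that some triangle has an outside node $o$ of degree $0$.
\begin{itemize}
\item If another node has degree $1$, apply Lemma \ref{lem:pendant}(a).
\item If a node $x$ has degree $2$, it forms a $4$-cycle with the triangle, and it is a sibling of the opposite node. Apply Lemma \ref{lem:even} with $v_3=x$ and $w=o$.
\item Otherwise all degrees are $0$ or $3$. Degree $3$ occurs, since the triangle is not a component of $H$. As $B$ is connected, some node $x$ of degree $3$ has a sibling $w$ of degree $0$. Apply Lemma \ref{lem:even} to $w$ and a $4$-cycle through $x$ and the triangle.
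\end{itemize}

Now suppose that degree $0$ occurs for no triangle. Take a triangle $\{a,b,c\}$. We may assume that some node has degree $1$. To see this, suppose that none does, and take siblings $a'$ of $a$ and $c'$ of $c$. Both have degree $2$. Then $a'\bi c'$, since otherwise $a,c,a',c'$ would be a chordless $4$-cycle. So $a'$ has degree $1$ on the triangle $\{a,b,c'\}$, which we use instead.

Let $w$ have degree $1$, say with $w\sim a$, and let $o$ be a sibling of $a$. Suppose that $o\sim b$ and $o\sim c$. Then $o\bi w$, since otherwise $o,b,a,w$ would be a chordless $4$-cycle. But then $w$ has degree $0$ on the triangle $\{o,b,c\}$, which we excluded. Hence $o$ has degree $1$, and Lemma \ref{lem:pendant}(a) applies.

\medskip\noindent\emph{Case 3: a shortest cycle $Z$ has length $k\geq5$.} Then $Z$ is chordless. Each outside node has at most one neighbor on $Z$, since two neighbors would give a cycle of length at most $k/2+2<k$. An outside node exists because $H$ is not of type (ii).

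If $k$ is even, apply Lemma \ref{lem:even}. If $k$ is odd, some outside node $w$ has a neighbor on $Z$, because $Z$ is not a component. There is a second outside node $o$, because $H$ is not of type (iv). One of the two parts of Lemma \ref{lem:pendant} now applies.
\end{proof}

Theorem \ref{thm:complete}, Theorem \ref{thm:incomplete} and Lemma \ref{lem:trap} together prove Theorem \ref{thm:main}.

\section{Consequences and Variants}

\begin{corollary}
\begin{enumerate}[(a)]
\item The basic method identifies every identifiable acyclic model whose c-components have at most four nodes each. It is complete for exactly $12$ of the $21$ connected bidirected graphs on five nodes, and for no bidirected tree with five or more nodes.
\item For acyclic graphs whose c-components are all of types (i)--(iv), identifiability is decidable in polynomial time. In an identifiable model of this kind, all coefficients are rational functions of $\Sigma$.
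\end{enumerate}
\end{corollary}

\begin{proof}
(a) On at most four nodes, the only graph with a cycle and a connected complement is a triangle plus an isolated node. On five nodes, nine of the ten forests have connected complements. The other graphs of our four types are the $5$-cycle, a triangle plus two isolated nodes, and a triangle plus a disjoint edge. The complement of a tree on $n\geq5$ nodes has $\binom{n-1}{2}>n$ edges, whereas a graph of our four types has at most $n$.

(b) The proof of Theorem \ref{thm:complete} uses two kinds of step. One treats all edges into a node. The other, in type (iv), treats the edges from $Z$ into $v_2$ or $v_k$, using sources that have no directed path to the other parents. Each step is found by a maximum flow computation \citep{fdd12} and solves a linear system. Repeating these steps until none applies decides identifiability.
\end{proof}

The original criterion of \citet{fdd12} treats all edges into $v$ at once. It uses a non-sibling $y\in htr(v)$ only after all edges into $y$ are known. The next theorem shows that the g-HTC gains exactly one family over it.

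\begin{theorem}
The original half-trek criterion, with either one decomposition or recursive decomposition, is complete for a connected bidirected graph if and only if its restriction graph is of type (i), (ii) or (iii).
\end{theorem}

\begin{proof}
The completeness proofs for types (i)--(iii) use only steps that treat all edges into a node by means of solved nodes. By Theorem \ref{thm:main}, it remains to give a counterexample of type (iv). Here $k\geq5$, because $B$ is connected. With $w\sim v_1$, use
\[
w\to v_1,v_2,v_3,\qquad v_3\to v_j\ (j\neq3),\qquad z\to v_j\ (j\neq2).
\]
Then (T1) holds with $m_2=m_3=\e_w$, $m_1=\e_3-(\omega_{3w}/\omega_{ww})\e_w$, and $m_j=\e_3+\lambda_{w3}\e_w$ for $j\geq4$. We have $\ip{m_1}{\e_2}=-\omega_{3w}\omega_{w2}/\omega_{ww}$ and $\ip{m_k}{\e_1}=\omega_{31}$, and the other covariances in \eqref{eq:chain} involve $\omega_{w,j+1}$. So (T2) holds. Condition (T3) holds because $v_1\bi v_3$ and all other nodes of $Z$ are siblings of $w$.

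For each $v\in Z$, the set $htr(v)$ contains $v_3$ and hence all of $Z$. Each node of $Z$ has a loose edge. These two facts replace (T4) in the proof of Lemma \ref{lem:trap}. The sets $htr(\cdot)$ are again unchanged in $G_S^+$. The original criterion cannot use one node of $Z$ as an instrument for another within a reachable set containing both, because a loose edge into it is unknown. Thus no loose edge is found.
\end{proof}

One may also ask a method to find every identifiable coefficient of a model that is not identifiable as a whole. Here the boundary comes much earlier.

\begin{theorem}
Let $B$ be a connected bidirected graph on $C$. The recursive method finds every identifiable coefficient into $C$, in every acyclic graph having $B$ as a c-component, if and only if $|C|\leq2$.
\end{theorem}

\begin{proof}
Work in $G_C$. The first node of $C$ is always solved, so let $C=\{a,b\}$ with $a$ first. If $a\notin Pa(b)$, or if some parent of $a$ is not a parent of $b$, then a set of sources satisfies the g-HTC for all edges into $b$. Otherwise $u_b=t\e_a$ solves \eqref{eq:fiber} for every $t$, so the edges into $b$ from $a$ and $Pa(a)$ are not identifiable. Each remaining parent $z$ of $b$ has $b$ as its only child, and $\{z\}$ satisfies the g-HTC for $z\to b$.

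If $|C|\geq3$, some node $y$ has two siblings $x_1$ and $x_2$. Add nodes $z$ and $z'$ with no siblings, and use
\[
z\to x_1,\qquad z'\to x_1,y,\qquad x_1\to x_2,y,\qquad x_2\to y.
\]
Append the rest of $C$ by Lemma \ref{lem:pad}. The node $x_1$ is a bottleneck of the kind exploited by \citet{kumor19}. Writing $\sigma_{vw}$ for the entries of $\Sigma$, we have
\[
\lambda_{z'y}=\bigl(\sigma_{z'y}-\sigma_{z'x_1}\sigma_{zy}/\sigma_{zx_1}\bigr)/\sigma_{z'z'}.
\]
On the other hand, the solutions $u_y=t\e_{x_2}$ show that $\lambda_{x_1y}$ is not identifiable.

Every reachable set that contains $y$ also contains $x_1$, which is both its parent and its sibling. A set $Y$ that satisfies the g-HTC for a set $E$ containing $z'\to y$ must contain $z'$. Condition (b) of Definition \ref{def:ghtc} then forces $x_1\to y$ into $E$. This is impossible, so the method never finds $\lambda_{z'y}$.
\end{proof}

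\section{Conclusion}

We have classified the bidirected graphs on which half-trek identification with decomposition is complete for acyclic linear SEMs. Passing from the original criterion to the g-HTC adds one family. Recursive decomposition identifies more models, but it adds no further bidirected graph to the list, and neither does pooling the instrumental equations of all sub-models. A method that is complete for any other bidirected graph must use equations beyond \eqref{eq:iv}. The corresponding classifications for auxiliary cutsets and for determinantal criteria remain open.

\end{document}
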